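\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Sharp minimax rates for measure-agnostic variable importance\\ with a categorical outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defining variable importance as a drop in oracle predictiveness removes its dependence on a prediction algorithm, but it still depends on how predictiveness is measured. We study estimation of importance simultaneously under all predictiveness measures that are $1$-Lipschitz in total variation. Up to scale, these include every bounded loss. We assume that the outcome has $K$ categories, that the conditional class probabilities have bounded densities, and that black-box estimates of these probabilities are available with a known bound $\eps$ on their uniform error. We find the minimax rate for every $K$, $\eps$ and sample size $n$, up to constants depending on $K$ and the density bound. At the customary accuracy $\eps=n^{-1/4}$, the rate is $n^{-1/2}$ if and only if the outcome is binary. It is $(\log n/n)^{1/2}$ for three categories and $n^{-5/12}$ for four. For binary outcomes and $\eps=o(n^{-1/4})$, the usual cross-fitted plug-in estimator is efficient uniformly over all losses with values in $[0,1]$. For $K\geq4$ and $\eps\leq n^{-1/4}$ it is polynomially suboptimal, and a smoothed one-step estimator attains the minimax rate. The exact logarithms come from a new bound of Ajtai--Koml\'os--Tusn\'ady type, under a bounded sampling density, for empirical processes indexed by convex Lipschitz functions in dimension four and by their smoothed gradients in dimension two.

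\begin{center}{\small\textbf{Keywords:} variable importance; simultaneous inference; minimax rate; comparison of experiments.}\end{center}
\end{abstract}

\section{Introduction}

Williamson, Gilbert, Simon and Carone \cite{WGSC} define the importance of a group of features as the amount by which the best achievable predictiveness falls when the group is withheld. This is a property of the population, and no learning algorithm appears in it. For a given predictiveness measure, they show that a cross-fitted plug-in estimator is efficient under regularity conditions, once the relevant regressions are learned faster than $n^{-1/4}$. The measure itself remains a choice, and the choice matters. In their study of an HIV-1 antibody, both the estimates and the $p$-values changed considerably between classification accuracy and the area under the ROC curve (AUC). Different users of a study face different costs, and an analyst may settle on a measure only after seeing the data. We would therefore like a single analysis to report importance under every measure, with a guarantee that holds for all of them together.

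Much of the later work on inference fixes the measure and improves the handling of zero importance or of inaccurate learners \cite{DSP,LKSS,ZJ}. Debiased inference has also been developed for further individual measures, such as the volume under the multiclass ROC surface \cite{FHLW}. Comparing sources of information across all decision problems is the subject of the classical theory of Blackwell and Le Cam \cite{Bl,LC}, which has been applied to features at the population level \cite{vRW}. For binary outcomes, mixture representations reduce all losses to a one-parameter family, and this is used to compare given forecasters \cite{Sc,EGJK}. Omniprediction \cite{GKRSW}, including its recent multiclass theory \cite{HTY,SCMO}, seeks one predictor that competes with a benchmark class under many losses. Its goal is a good decision rule, whereas ours is an accurate estimate of the oracle value. To our knowledge, the cost of estimating oracle values uniformly over measures has not been determined.

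We determine this cost for an outcome with $K$ categories. We work in the structure-agnostic formulation of \cite{BKW}, in which the fitted class probabilities are known only to be within $\eps$ of the truth. As in the treatment of accuracy and AUC in \cite{WGSC}, error is measured in supremum norm and a margin condition is imposed. Ours is that the true class probabilities have a bounded density. Under these conditions we obtain matching upper and lower bounds, logarithms included, over all measures that are $1$-Lipschitz in total variation. The $n^{-1/4}$ condition gives root-$n$ estimation of all these measures at once exactly when $K=2$. For $K\geq4$, the plug-in estimator loses a power of $n$ even when it is given the true regression functions.

The cases $K=3$ and $K=5$ are the most delicate. They lead to empirical processes indexed by convex functions at a critical dimension, where entropy bounds give a factor $\log n$ (see, e.g., \cite{CRLVP}). We show that the correct factor is $(\log n)^{1/2}$.

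Section~\ref{sec:vim} defines the target. Section~\ref{sec:est} gives the estimator, the minimax rate and the behavior of the plug-in estimator. Section~\ref{sec:crit} states the empirical process theorem, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Variable importance}\label{sec:vim}

\subsection{Data structure and notation}

We observe $n\geq2$ independent copies of $(X,Y)\sim P$. The outcome has $K=d+1\geq2$ categories, coded as the vertices $\mathcal Y=\{0,e_1,\dots,e_d\}$ of the simplex $\cS\subset\R^d$. For an index set $s$, $X_{-s}$ denotes the features outside $s$. The vectors of conditional class probabilities are
\[
\mu_P(x):=E_P(Y\mid X=x),\qquad \mu_{P,s}(x):=E_P(Y\mid X_{-s}=x_{-s}),
\]
and $\nu_P$ and $\nu_{P,s}$ are the laws of $\mu_P(X)$ and $\mu_{P,s}(X)$.

We write $P_n$ for the empirical distribution and $\G:=n^{1/2}(P_n-P)$. The Euclidean norm of a vector or array is $|\cdot|$, $B_r$ is the closed ball of radius $r$ about the origin, and $\Gamma$ is a standard normal vector in $\R^d$. Let $\cC$ be the class of convex, $d^{1/2}$-Lipschitz functions $\Phi:\R^d\to\R$ with $|\Phi(0)|\leq1$. We set $\Phi^h(p):=E\,\Phi(p+h\Gamma)$.

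\subsection{Oracle predictiveness and the importance profile}

A predictiveness measure consists of a set $\mathcal A$ of possible predictions and a real function $G$ of finitely supported laws on $\mathcal A\times\mathcal Y$. The predictiveness of a prediction function $f$ is
\[
V(f,P):=G\big(\text{law of }(f(X),Y)\text{ under }P\big).
\]
Here $f$ may be randomized and takes finitely many values, with no bound on their number. Allowing randomization ensures that a feature consisting of pure noise has zero importance. We let $\cV$ be the collection of all measures for which
\[
|G(Q)-G(Q')|\leq \mathrm{TV}(Q,Q'):=\sup_B|Q(B)-Q'(B)|.
\]
Following \cite{WGSC}, the importance of $X_s$ under $V$ is
\[
\psi_P(V):=\sup_fV(f,P)-\sup_{f\text{ using only }X_{-s}}V(f,P).
\]
Our target is the whole map $V\mapsto\psi_P(V)$, which we call the \emph{importance profile}. The next lemma is a form of the Blackwell--Le Cam randomization criterion \cite{Bl,LC}.

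\begin{lem}\label{lem:lecam}
The oracle predictiveness $\sup_fV(f,P)$ depends on $P$ only through $\nu_P$. Writing it as $v(V,\nu_P)$, we have $\psi_P(V)=v(V,\nu_P)-v(V,\nu_{P,s})$. For any laws $\nu,\nu'$ on $\cS$,
\[
\sup_{V\in\cV}|v(V,\nu)-v(V,\nu')|\leq\sup_{\Phi\in\cC}\Big|\int\Phi\,d(\nu-\nu')\Big|.
\]
\end{lem}

\subsection{Examples of predictiveness measures}

\noindent\emph{Example 1: expected utility}\\
Any $u:\mathcal A\times\mathcal Y\to[0,1]$ defines a member of $\cV$ through $G(Q)=\int u\,dQ$, and we write $\psi_P(u)$ for the resulting importance. Equivalently, $1-u$ is an arbitrary loss with values in $[0,1]$. Extend each $u(a,\cdot)$ to an affine function on $\R^d$ and put $\Phi_u(p):=\sup_au(a,p)$. Then $\Phi_u\in\cC$ and $v(u,\nu)=\int\Phi_u\,d\nu$.

Conversely, given a smooth convex $\Phi$, take its tangent planes at points of $\cS$ as the functions $u(a,\cdot)$. Then $\Phi_u=\Phi$ on $\cS$. An affine rescaling, which depends only on bounds for $\Phi$ and $\nabla\Phi$ over $\cS$, places $u$ in $[0,1]$.\medskip

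\noindent\emph{Example 2: nonlinear measures}\\
The mean of a $[0,1]$-valued kernel of $m$ independent copies of $(f(X),Y)$ is $m$-Lipschitz in total variation. Dividing by a Lipschitz function of the law of $Y$, truncated away from zero, changes only the Lipschitz constant. Up to scale and this truncation, $\cV$ therefore contains the AUC, $R^2$ with bounded predictions, and deviance with predicted probabilities bounded away from zero.\medskip

\noindent\emph{Example 3: layered utilities}\\
Let $\mathcal L$ be the set of affine functions from $\cS$ to $[-1,1]$. We call $u$ \emph{layered} if, on $\cS$,
\begin{equation}\label{eq:layer}
\Phi_u(p)=\text{an affine function of }p+\int_{\mathcal L}\max\{\ell(p),0\}\,\varrho_u(d\ell)
\end{equation}
for a positive measure $\varrho_u$ of mass at most $2$. We denote this class by $\cU$ and fix one such $\varrho_u$ for each member.

For $K=2$, every utility is layered: take $\ell(p)=p-c$ with weight $d\Phi_u'(c)$, as in \cite{Sc,EGJK}. For any $K$, a utility that is concave and $1$-Lipschitz in a scalar prediction $a\in[0,1]$ is layered, since $\Phi_u(p)=u(0,p)+\int_0^1\max\{\partial_au(a,p),0\}\,da$.

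\section{Estimation and inference}\label{sec:est}

\subsection{Smoothed one-step estimation}

Let $\hat\mu$ and $\hat\mu_s$ be $\cS$-valued functions fitted on independent data, which we treat as fixed. For $\eps\in[0,1]$ and $\kappa<\infty$, let $\cM(\eps,\kappa)$ be the set of distributions $P$ satisfying:
\begin{enumerate}
\item[(A1)] (\emph{uniform margin}) $\nu_P$ and $\nu_{P,s}$ have Lebesgue densities on $\R^d$ bounded by $\kappa$;
\item[(B1)] (\emph{accuracy of the learners}) $|\hat\mu-\mu_P|\leq\eps$ and $|\hat\mu_s-\mu_{P,s}|\leq\eps$, $P$-almost surely.
\end{enumerate}
For $K=2$, condition (A1) amounts to imposing the classification margin condition of \cite{WGSC} at every threshold, with a common constant.

The estimator corrects $\Phi(\hat\mu)$ by a first-order term, using a smoothed gradient in the correction only.

\medskip\noindent\textbf{Algorithm 1} (estimation of the importance profile).
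\begin{enumerate}
\item Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $B_1$. Set $U_i:=\hat\mu(X_i)+\eps\omega_i$ and $h:=(1+n\eps^2)^{-1/d}$.
\item For $\Phi\in\cC$, compute
\[
T_n(\Phi):=\frac1n\sum_{i=1}^n\big\{\Phi(U_i)+\nabla\Phi^h(U_i)\cdot(Y_i-U_i)\big\}.
\]
\item From a fixed countable, weakly dense set of laws on $\cS$, choose $\nu_n$ that minimizes $\sup_{\Phi\in\cC}|T_n(\Phi)-\int\Phi\,d\nu|$ to within $1/n$.
\item Repeat with $\hat\mu_s$ to obtain $T_{n,s}$ and $\nu_{n,s}$. Return $\psi_n(V):=v(V,\nu_n)-v(V,\nu_{n,s})$.
\end{enumerate}

For expected utilities, step 3 can be skipped: $T_n(\Phi_u)-T_{n,s}(\Phi_u)$ has the same guarantee. The vector $\nabla\Phi_u^h(p)$ is the average slope of the prediction that is optimal at $p+h\Gamma$. Smoothing optimal decisions is a familiar device in semiparametric inference \cite{CAS}, and \cite{SCMO} combines it with covers of Bayes risks for omniprediction. Regularized one-step corrections for Hilbert-valued parameters are studied in \cite{LuC}.

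\subsection{Minimax rates}

Define
\[
\gamma_q(x):=\begin{cases}1,&q<2,\\ \{\log(2+x)\}^{1/2},&q=2,\\ (1+x)^{1/2-1/q},&q>2,\end{cases}
\qquad
r_d(n,\eps):=\eps^2+\frac{\gamma_d(n\eps^2)}{n^{1/2}}+\frac{\gamma_{d/2}(n)}{n^{1/2}}.
\]

\begin{thm}\label{thm:main}
Let $d\geq1$, $n\geq2$ and $\eps\in[0,1]$.
\begin{enumerate}
\item[(i)] For any feature space and any $\hat\mu,\hat\mu_s$, Algorithm 1 satisfies
\[
\sup_{P\in\cM(\eps,\kappa)}E_P\sup_{V\in\cV}|\psi_n(V)-\psi_P(V)|\leq C\,r_d(n,\eps),
\]
where $C$ depends only on $d$ and $\kappa$.
\item[(ii)] Let $\kappa\geq(16d)^d$, let $X$ take values in $[0,1]^{2d+1}$, and let $X_{-s}$ be its first $d$ coordinates. There are functions $\hat\mu,\hat\mu_s$ and a constant $c>0$, all depending only on $d$, such that every estimator $\tilde\psi_n$ satisfies
\[
\sup_{P\in\cM(\eps,\kappa)}P\Big\{\sup_u|\tilde\psi_n(u)-\psi_P(u)|\geq c\,r_d(n,\eps)\Big\}\geq\frac1{32}.
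\]
The inner supremum is over utilities with values in $[0,1]$.
\end{enumerate}
\end{thm}

\begin{table}[ht]\centering
\caption{Order of the minimax error in Theorem~\ref{thm:main}, with $d=K-1$.}\label{tab}\smallskip
\begin{tabular}{lll}\toprule
$K$&General $\eps$&$\eps=n^{-1/4}$\\\midrule
$2$&$\eps^2+n^{-1/2}$&$n^{-1/2}$\\
$3$&$\eps^2+\{\log(2+n\eps^2)/n\}^{1/2}$&$(\log n/n)^{1/2}$\\
$4$&$\eps^2+(\eps/n)^{1/3}+n^{-1/2}$&$n^{-5/12}$\\
$5$&$\eps^2+\eps^{1/2}n^{-1/4}+(\log n/n)^{1/2}$&$n^{-3/8}$\\
$\geq6$&$\eps^2+\eps^{1-2/d}n^{-1/d}+n^{-2/d}$&$n^{-1/4-1/(2d)}+n^{-2/d}$\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} spells out the rate. Its three terms have different sources. The term $\eps^2$ is the second-order remainder already present for one measure. The second term is the cost of correcting the learner's first-order error in all the directions to which some measure is sensitive. The third comes from not knowing the feature distribution, and it remains when $\eps=0$.

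For $K\geq3$, the failure of root-$n$ estimation is already visible in parametric submodels. With $\eps=Mn^{-1/2}$ and $M\geq1$ fixed, the proof obtains the lower bound $c\,\gamma_d(M^2)n^{-1/2}$ from finitely many local alternatives in a smooth submodel through one distribution $P_0$. This $P_0$ does not depend on $M$, and $\gamma_d(M^2)\to\infty$ as $M\to\infty$. Hence no estimator of the profile is regular at $P_0$ at rate $n^{-1/2}$ with a tight limit in supremum norm.

\subsection{Plug-in estimation and cross-fitting}

The plug-in estimator of \cite{WGSC} averages the realized utility of the predictions that are optimal under the fitted probabilities. For a layered utility, define
\[
S_\ell(x,y):=\ell(y)\big[I\{\ell(\mu_P(x))>0\}-I\{\ell(\mu_{P,s}(x))>0\}\big],\qquad S_u:=\int S_\ell\,\varrho_u(d\ell).
\]
By \eqref{eq:layer}, $\psi_P(u)=PS_u$. Divide the data into a fixed number of folds of asymptotically equal size. Let $\hat S_{u,i}$ be $S_u(X_i,Y_i)$ with both regressions replaced by fits that omit the fold containing $i$. With ties resolved through \eqref{eq:layer}, the cross-fitted plug-in estimator is $\psi_n^*(u):=n^{-1}\sum_i\hat S_{u,i}$.

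Let $q_n$ be the $(1-\alpha)$ quantile, given the data, of $\sup_{u\in\cU}|n^{-1/2}\sum_i\sigma_i\{\hat S_{u,i}-\psi_n^*(u)\}|$, where the $\sigma_i$ are independent random signs. We use the condition:
\begin{enumerate}
\item[(B1')] (\emph{rate of the learners}) in each fold, (B1) holds with $\eps=o_P(n^{-1/4})$.
\end{enumerate}

\begin{thm}\label{thm:plug}
\begin{enumerate}
\item[(i)] Under (A1) and (B1'),
\[
\sup_{u\in\cU}\big|n^{1/2}\{\psi_n^*(u)-\psi_P(u)\}-\G S_u\big|=o_P(1).
\]
Moreover, $n^{1/2}(\psi_n^*-\psi_P)$ converges to a tight Gaussian process in $\ell^\infty(\cU)$, and $\psi_n^*$ is nonparametric efficient. For any fixed $c_0>0$, the band $\psi_n^*(u)\pm n^{-1/2}\max(q_n,c_0)$ has simultaneous asymptotic coverage at least $1-\alpha$ over $\cU$.
\item[(ii)] Let $K\geq4$. In the setting of Theorem~\ref{thm:main}(ii) there is $P_0\in\cM(0,\kappa)$ under which the plug-in estimator based on the true regressions has expected maximal error, over all utilities with values in $[0,1]$, at least $c\,n^{-1/d}$. Here $c>0$ depends only on $d$.
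\end{enumerate}
\end{thm}

For binary outcomes, part (i) covers every loss with values in $[0,1]$, so the loss may be chosen after seeing the data. The floor $c_0$ keeps the band valid at zero importance, where the limit process vanishes. For $K\geq4$ and $\eps\leq n^{-1/4}$, the error in part (ii) exceeds $r_d(n,\eps)$ by a power of $n$. With four categories and $\eps=n^{-1/4}$, for example, it is $n^{-1/3}$ against $n^{-5/12}$.

\section{Convex functions in the critical dimensions}\label{sec:crit}

The upper bounds for $K=3$ and $K=5$ rest on the following result.

\begin{thm}\label{thm:crit}
Let $\G$ be the empirical process of $n\geq2$ independent copies of $(U,\eta)\in B_2\times B_3\subset\R^d\times\R^d$, where $U$ has a Lebesgue density bounded by $\kappa$. There is a constant $C$, depending only on $\kappa$, such that:
\begin{enumerate}
\item[(i)] if $d=2$ and $(2n)^{-1/2}\leq h\leq1$, then $E\sup_{\Phi\in\cC}|\G\{\eta\cdot\nabla\Phi^h(U)\}|\leq C\{\log(2/h)\}^{1/2}$;
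\item[(ii)] if $d=4$, then $E\sup_{\Phi\in\cC}|\G\Phi(U)|\leq C(\log n)^{1/2}$.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:main}(ii), the exponent $1/2$ cannot be lowered in either part. If the gradients in (i) were uniformly Lipschitz, the bound would be a version of the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. However, decision problems produce kinks, and the gradients have only bounded variation. That property alone leads to the exponent $3/4$ of Leighton and Shor \cite{LS}.

Like the heat-flow proofs of the matching theorem \cite{AST,BL}, our proof smooths by the heat semigroup. The new step uses convexity beyond bounded variation. Where the Hessian is large, it is typically close to rank one, so the function is nearly flat in some direction. We average the noise along such directions, which offsets the size of the Hessian.

Part (ii) also applies to optimal transport. Chizat et al.\ \cite{CRLVP} bound the error of the empirical squared Wasserstein distance by this empirical process, and obtain $n^{-1/2}\log n$ in dimension four. For compactly supported laws with bounded densities, part (ii) improves this to $(\log n/n)^{1/2}$.

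\section{Discussion}\label{sec:disc}

Under a uniform margin condition and the usual $n^{-1/4}$ accuracy of the learners, the predictiveness measure can be left unspecified at no cost in rate when the outcome is binary. With more categories there is a cost, which Theorem~\ref{thm:main} identifies. An analyst who needs root-$n$ bands can restrict attention to layered utilities. Theorem~\ref{thm:main}(i) also bounds the error for summaries of the profile, such as the largest importance under any measure. We have not proved that the rate is optimal for such scalar summaries.

Several restrictions remain. The number of categories is fixed, and the constants are not explicit. Algorithm 1 needs a bound on the supremum-norm error of the learners, and we make no claim about the computational cost of its third step. Condition (A1) excludes class probabilities that lie on a lower-dimensional set, as they do in single-index models with $K\geq3$. The rates in that case, and under mean-square error bounds, are open.

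\section*{SUPPLEMENTARY MATERIAL}

Constants hidden by $\lesssim$ and $\asymp$ depend only on $d$, on $\kappa$, and on the order of the moment being bounded. In the lower bounds they depend only on $d$. Outer probabilities are used where needed. Lemmas~\ref{lem:lecam}--\ref{lem:dual} are proved in Section~\ref{sec:tech}.

\section{Proof of theorems}

\subsection{Proof of Theorem \ref{thm:main}(i)}

By Lemma~\ref{lem:lecam} and step 3 of the algorithm, it suffices to show that
\[
E\sup_{\Phi\in\cC}|T_n(\Phi)-E\,\Phi(\mu)|\lesssim r_d(n,\eps),\qquad\mu:=\mu_P(X).
\]
The reduced regression is handled in the same way.

Write $U=\hat\mu(X)+\eps\omega$ and $\eta=Y-U$. Then $|U|\leq2$, $|\eta|\leq3$ and $|\mu-U|\leq2\eps$. If $\eps>0$, the density of $U$ at $p$ is at most $P(|\mu-p|\leq2\eps)/\mathrm{vol}(B_\eps)\leq2^d\kappa$. If $\eps=0$, then $U=\mu$ and the same bound holds.

\paragraph{Bias.} Let $D_\Phi(p,z):=\Phi(p+z)-\Phi(p)-\nabla\Phi(p)\cdot z$, defined for almost every $p$. Since $E(Y\mid X,\omega)=\mu$,
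\[
E\,T_n(\Phi)-E\,\Phi(\mu)=-E\,D_\Phi(U,\mu-U)+E\big[\{\nabla\Phi^h(U)-\nabla\Phi(U)\}\cdot(\mu-U)\big].
\]
The function $D_\Phi(p,\cdot)$ is nonnegative and convex. Thus $D_\Phi(U,\mu-U)$ is at most the sum of $D_\Phi(U,z)$ over the vertices $z$ of $[-2\eps,2\eps]^d$. Lemma~\ref{lem:convex}(a,b) and the density bound show that the bias is $\lesssim\eps^2+\eps h$ in absolute value. Also,
\[
\eps h\leq n^{-1/2}(1+n\eps^2)^{1/2-1/d}\lesssim n^{-1/2}\gamma_d(n\eps^2).
\]

\paragraph{The term $\G\Phi(U)$.} By Bronshtein's theorem \cite{Br}, the $\delta$-entropy of $\cC$ in the supremum norm on $B_4$ is $\lesssim\delta^{-d/2}$. Dudley's bound gives
\[
E\sup_{\cC}|\G\Phi(U)|\lesssim1+\inf_{0<\delta\leq1}\Big\{n^{1/2}\delta+\int_\delta^1x^{-d/4}dx\Big\}.
\]
For $d\neq4$ this is $\lesssim\gamma_{d/2}(n)$. For $d=4$, use Theorem~\ref{thm:crit}(ii).

\paragraph{The correction term.} For $d=2$, Theorem~\ref{thm:crit}(i) gives a bound of order $\gamma_2(n\eps^2)$. Suppose that $d\neq2$. Let $k_h$ be the density of $h\Gamma$ and put $\zeta(p):=\G\{\eta\,k_h(p-U)\}$, so that
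\[
\G\{\eta\cdot\nabla\Phi^h(U)\}=\int\nabla\Phi\cdot\zeta.
\]
Since $E|\zeta(p)|\leq3\sup_{x\in B_2}k_h(p-x)$, the region outside $B_3$ contributes $\lesssim1$ to the expected supremum. For a vector field $g$ on $B_3$, the integral $\int_{B_3}g\cdot\zeta$ is $\G$ applied to a function with supremum $\lesssim\|g\|_\infty$ and variance $\lesssim\|g\|^2_{L^2(B_3)}$.

By Lemma~\ref{lem:convex}(c) and Bronshtein's theorem, $\{\nabla\Phi:\Phi\in\cC\}$ has $\delta$-entropy $\lesssim\delta^{-d}$ in $L^2(B_3)$. We chain along nets within this class, at dyadic radii $\delta$ from $1$ down to order $h$. Bernstein's maximal inequality \cite[Lemma 19.33]{vdV} bounds the links at radius $\delta$ by a multiple of $\delta^{1-d/2}+n^{-1/2}\delta^{-d}$. By Cauchy--Schwarz, the remainder after the last net contributes $\lesssim h\,E\|\zeta\|_{L^2}\lesssim h^{1-d/2}$. Summing,
\[
E\sup_{\cC}|\G\{\eta\cdot\nabla\Phi^h(U)\}|\lesssim\max(1,h^{1-d/2})+n^{-1/2}h^{-d}\lesssim\gamma_d(n\eps^2)+n^{1/2}\eps^2.
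\]
Dividing both stochastic terms by $n^{1/2}$ and adding the bias completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

\paragraph{The family of distributions.} Write $X=(X_{-s},W,T)\in[0,1]^d\times[0,1]^d\times[0,1]$. Let $\mathbf 1$ be the vector of ones and $\Lambda(w):=(w+2\cdot\mathbf 1)/(8d)$. For $w\in[-1,2]^d$, all $K$ class probabilities at $\Lambda(w)$ are at least $1/(8d)$. Define
\[
\hat\mu(X):=\begin{cases}\Lambda(W),&T\leq1/2,\\ \Lambda(X_{-s}),&T>1/2,\end{cases}
\qquad\hat\mu_s(X):=\Lambda(X_{-s}/2+\mathbf 1/4).
\]
Let $P_0$ have uniform features and regression function $\hat\mu$. Its reduced regression is $\hat\mu_s$, so $P_0\in\cM(0,\kappa)$.

We perturb $P_0$ only on $\{T\leq1/2\}$. There we either change the density of $W$, or change the regression to $\Lambda(W+\delta(W,T))$. We set $\delta=0$ in the first case. Every perturbation will preserve $E(W+\delta\mid T\leq1/2)$. It therefore preserves $\mu_{P,s}$ and $\nu_{P,s}$, and the reduced oracle values are known constants.

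Let $\mathcal H$ be the set of smooth $\mathbb Z^d$-periodic functions $\phi$ with $\phi(0)=0$ and $|D^2\phi|\leq1$. These functions and their gradients are uniformly bounded. Both $|w|^2/2$ and $|w|^2/2+\phi(w)$ are convex, and after composition with $\Lambda^{-1}$ they define utilities as in Example 1. Consequently, an estimator of the profile with maximal error $e$ yields estimators of
\[
E_P(|W+\delta|^2\mid T\leq1/2)\quad\text{and}\quad L_P(\phi):=E_P\{\phi(W+\delta)\mid T\leq1/2\}-\int\phi,\quad\phi\in\mathcal H,
\]
with maximal error $\lesssim e$. It suffices to prove a lower bound for each term of $r_d$ separately.

\paragraph{The term $\eps^2$.} Divide $[0,1/2]$ into $J$ pairs of equal intervals. Let $\delta=\pm\eps e_1$ according to the interval containing $T$, with opposite signs within each pair. These distributions belong to $\cM(\eps,\kappa)$, and each raises $E(|W+\delta|^2\mid T\leq1/2)$ by $\eps^2$.

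Choose the signs independently and uniformly across pairs. Unless two observations fall in the same pair, the mixture gives the outcomes the same conditional law as $P_0$. The total variation distance between the mixture and $P_0^n$ is thus at most $n^2/J$. For large $J$, the error is $\gtrsim\eps^2$ with probability at least $1/3$, under $P_0$ or one of these alternatives.

\paragraph{A hypercube bound.} Let $b_1,\dots,b_J$ be smooth, periodic, mean-zero and orthogonal. Put $\sigma^2:=\sum_j\|b_j\|_2^2$ and suppose that $\sum_jb_j^2\lesssim\sigma^2$ pointwise. For $\theta\in\{-1,1\}^J$, put $b_\theta:=\sum_j\theta_jb_j$. Suppose that $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\leq1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. We claim that any estimator of the functional $\phi\mapsto\int b_\theta\Delta\phi$ has maximal error over $\mathcal H$ of order at least $\sigma$, with probability at least $1/32$, under some $P_\theta$.

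To see this, draw $\theta$ uniformly, then the data, and then $\theta'$ from the posterior. Set $b:=b_\theta-b_{\theta'}$. As a guess of $\theta_j$, the coordinate $\theta'_j$ is wrong with probability at least $1/4$. So $E\|b\|_2^2\geq\sigma^2$. Since $\|b\|_2^2\leq4\sigma^2$, we have $\|b\|_2^2\geq\sigma^2/2$ with probability at least $1/8$. Both $\theta$ and $\theta'$ are uniform, so Khintchine's inequality gives $E\|b\|_4^4\lesssim\sigma^4$. By Markov's inequality and Lemma~\ref{lem:dual},
\[
\sup_{\phi\in\mathcal H}\Big|\int b\,\Delta\phi\Big|\gtrsim\sigma\quad\text{with probability at least }1/16.
\]
On this event, the estimator has error $\gtrsim\sigma$ for at least one of $\theta,\theta'$. The two are exchangeable given the data, which proves the claim.

We use two systems of functions, each with the required properties. The first consists of the \emph{bumps} $b_{H,j}(w):=b_\circ(H(w-w_j))$, $j\leq H^d$. Here the $w_j$ are the lower corners of the grid cubes of side $1/H$, and $b_\circ\neq0$ is a fixed smooth mean-zero function with compact support in $(0,1)^d$. The second consists of multiples of $\cos(2\pi k\cdot w)$ for $k\in\{1,\dots,H\}^d$. Below, $a>0$ is a small constant depending only on $d$, and the hidden constants do not depend on $a$.

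\paragraph{The term $n^{-1/2}\gamma_{d/2}(n)$.} Give $W$ the density $1+\Delta b_\theta$ on $\{T\leq1/2\}$, using the following systems:
\[
\begin{array}{lll}
d\leq3:&a\,n^{-1/2}b_{H,1},&H=1;\\[2pt]
d=4:&a\,n^{-1/2}|k|^{-2}\cos(2\pi k\cdot w),&H=\lfloor n^{1/8}\rfloor;\\[2pt]
d\geq5:&a\,H^{-2}b_{H,j},&H=\lfloor n^{1/d}\rfloor.
\end{array}
\]
In each case $\|\Delta b_\theta\|_\infty\lesssim a$, $\|\Delta b_j\|_2^2\lesssim a^2/n$ and $\sigma\asymp a\,n^{-1/2}\gamma_{d/2}(n)$. Also $\int w\,\Delta b_j(w)\,dw=0$. For bumps this follows by parts, and for cosines by integrating first over another coordinate.

Thus $P_\theta\in\cM(0,\kappa)$, neighboring distributions have chi-squared divergence $\lesssim a^2/n$, and $L_{P_\theta}(\phi)=\int b_\theta\Delta\phi$. For small $a$, the hypercube bound applies.

\paragraph{The term $n^{-1/2}\gamma_d(n\eps^2)$.} The preceding step already gives $n^{-1/2}$, so assume that $d\geq2$ and $n\eps^2\geq1$. Put $\eps_1:=\min(\eps,n^{-1/(d+2)})$. Then
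\[
n^{-1/2}\gamma_d(n\eps^2)\lesssim n^{-1/2}\gamma_d(n\eps_1^2)+\eps^2,
\]
so it is enough to treat $\eps_1$. Keep $W$ uniform and take $\delta=\nabla b_\theta(W)$, using the systems
\[
\begin{array}{lll}
d=2:&a\,n^{-1/2}|k|^{-1}\cos(2\pi k\cdot w),&H=\lfloor(n\eps_1^2)^{1/4}\rfloor;\\[2pt]
d\geq3:&a\,\eps_1H^{-1}b_{H,j},&H=\lfloor(n\eps_1^2)^{1/d}\rfloor.
\end{array}
\]
In both cases $\eps_1H\leq1$, and
\[
\|\nabla b_\theta\|_\infty\lesssim a\eps_1,\quad\|D^2b_\theta\|_\infty\lesssim a,\quad\|\nabla b_j\|_2^2\lesssim a^2/n,\quad\sigma\asymp a\,n^{-1/2}\gamma_d(n\eps_1^2)\gtrsim a\eps_1^2.
\]
For small $a$, the map $w\mapsto w+\nabla b_\theta(w)$ is injective with Jacobian determinant at least $2^{-d}$. Since also $\int\nabla b_\theta=0$, we have $P_\theta\in\cM(\eps,\kappa)$. Neighbors again have chi-squared divergence $\lesssim a^2/n$. A Taylor expansion and integration by parts give
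\[
\sup_{\phi\in\mathcal H}\Big|L_{P_\theta}(\phi)+\int b_\theta\Delta\phi\Big|\lesssim a^2\eps_1^2\lesssim a\sigma.
\]
For small $a$, this remainder is at most half of the hypercube bound. The result follows.\qed

\subsection{Proof of Theorem \ref{thm:plug}}

\paragraph{Part (i).} Fix a fold, condition on its training data, and let $\hat S_\ell$ be the fitted version of $S_\ell$. The indicators of $\ell(\hat\mu)>0$ and $\ell(\mu_P)>0$ can differ only if $\ell$ is nonconstant and $\mu_P$ is within $\eps$ of the hyperplane $\{\ell=0\}$. By (A1), this event has probability $\lesssim\eps$, and on it $|\ell(\mu_P)|\lesssim\eps$. The same holds for the reduced regression. Hence
\begin{equation}\label{eq:margin}
\sup_\ell P(\hat S_\ell-S_\ell)^2\lesssim\eps,\qquad\sup_\ell|P(\hat S_\ell-S_\ell)|\lesssim\eps^2.
\end{equation}

Half-spaces form a VC class, and $\mathcal L$ is bounded and finite-dimensional. So $\{S_\ell\}$ and $\{\hat S_\ell-S_\ell\}$ are bounded classes with polynomial uniform covering numbers, with constants that do not depend on the fits. The first class is therefore Donsker. For the second, the expected supremum of the empirical process tends to zero as $n\to\infty$ and $\eps\to0$ \cite{VW2}. With \eqref{eq:margin} and (B1'), this proves the expansion uniformly in $\ell$. Integration against $\varrho_u$ is a linear map of norm at most $2$, and it transfers the expansion and the weak convergence to $\cU$.

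For efficiency, take $dP_t=(1+tg)\,dP$ with $g$ bounded and of mean zero. Both regressions move by $O(t)$ uniformly. The argument for \eqref{eq:margin} gives $\psi_{P_t}(u)=P_tS_u+O(t^2)$ uniformly in $u$. Thus the profile is pathwise differentiable in $\ell^\infty(\cU)$, with efficient influence functions $S_u-\psi_P(u)$. The expansion then gives regularity and efficiency \cite[Section 3.11]{VW}.

The same maximal inequality applies to the class $\{\sigma(\hat S_\ell-S_\ell)\}$, where $\sigma$ is a random sign. The multiplier process therefore differs by $o_P(1)$ from the one based on $S_u-\psi_P(u)$. The latter converges conditionally to the Gaussian limit \cite[Theorem 2.9.6]{VW}. If that limit is not identically zero, its supremum has a continuous distribution, and coverage follows. If it is identically zero, the maximal error is $o_P(n^{-1/2})$, and the floor $c_0$ gives coverage tending to one.

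\paragraph{Part (ii).} Take $P_0$ and $\Lambda$ from the preceding proof, and put $H:=4\lceil n^{1/d}\rceil$. Let $\varphi_j:=aH^{-2}b_{H,j}\circ\Lambda^{-1}$, keeping only the bumps supported in $[0,1/4]^d$. There are order $n$ of these. They vanish, with their gradients, on the range of $\hat\mu_s$. For small $a$, the function $\Phi_\theta:=|\Lambda^{-1}(\cdot)|^2/2+\sum_j\theta_j\varphi_j$ is convex for all $\theta_j\in[-1,1]$.

For the tangent-plane utility of $\Phi$, the plug-in estimate of oracle predictiveness is $P_n\{\Phi(\mu)+\nabla\Phi(\mu)\cdot(Y-\mu)\}$. Up to the rescaling in Example 1, the errors in estimated importance for $\Phi_\theta$ and $\Phi_0$ therefore differ by
\[
\sum_j\theta_j(P_n-P_0)g_j,\qquad g_j:=\varphi_j(\mu)+\nabla\varphi_j(\mu)\cdot(Y-\mu).
\]
The maximum over $\theta$ is $\sum_j|(P_n-P_0)g_j|$.

Under $P_0$, $\Lambda^{-1}(\mu)$ is uniform on the unit cube. With probability bounded below, the $j$th grid cube contains exactly one observation, and $|\nabla\varphi_j|\gtrsim1/H$ there. Given the features, two outcome values, each of probability at least $1/(8d)$, then give values of $P_ng_j$ that differ by $\gtrsim1/(nH)$. Hence $E|(P_n-P_0)g_j|\gtrsim1/(nH)$. Summing over $j$ gives order $1/H\asymp n^{-1/d}$.\qed

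\subsection{Proof of Theorem \ref{thm:crit}}

Define $Z(\phi):=\G\{\eta\cdot\nabla\phi(U)\}$ if $d=2$ and $Z(\phi):=\G\phi(U)$ if $d=4$. In both cases we show that
\begin{equation}\label{eq:goal}
E\sup_{\Phi\in\cC}|Z(\Phi^h)|\lesssim\{\log(2/h)\}^{1/2},\qquad(2n)^{-1/d}\leq h\leq1.
\end{equation}
This is part (i). Part (ii) is deduced in Step 7.

\paragraph{Step 1: passage to the torus.} Let $Q(x):=(|x|^2-7)/2$. For $\Phi\in\cC$ we have $|\Phi(x)|\leq1+2|x|$. So the convex function $\max(\Phi/20,Q)$ equals $\Phi/20$ on $B_{5/2}$ and equals $Q$ outside $B_3$. Let $\phi$ be the $2\pi$-periodic extension of $\max(\Phi/20,Q)-Q$. Then $|x|^2/2+\phi$ is locally convex, and hence convex.

The function $\Phi-20\phi$ equals $20Q$ on $B_{5/2}$ and grows at most linearly. Its Gaussian smoothing therefore has derivatives of every order bounded on $B_2$, uniformly in $\Phi$ and $h\leq1$. Such a class and its gradients have finite entropy integrals, so it contributes $\lesssim1$ to \eqref{eq:goal}. With $\tau:=h^2/4$, it remains to bound
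\[
E\sup_\phi|Z(e^{2\tau\Delta}\phi)|
\]
over periodic $\phi$ for which $|x|^2/2+\phi$ is convex. In Steps 2--6, spatial integrals are over the torus with normalized volume.

\paragraph{Step 2: deterministic bounds on the Hessian.} For $0<t\leq1$, define
\[
M:=2I+D^2e^{t\Delta}\phi\succeq I,\qquad m:=\tr M,\qquad N:=M/m,\qquad F:=(m^2-|M|^2)^{1/2}>0.
\]
Since $\int(\Delta f)^2=\int|D^2f|^2$ for smooth periodic $f$,
\begin{equation}\label{eq:mass}
\int m=2d,\qquad\int F^2=4d(d-1).
\end{equation}
Also, $m$ is the heat flow of a positive measure of mass $2d$. Hence $m\leq C_1t^{-2}$ for an absolute constant $C_1$, as $d\leq4$.

Because $\partial_tM=\Delta M$, any smooth function $\mathcal F$ of the matrix satisfies
\[
\frac d{dt}\int\mathcal F(M)=-\sum_i\int D^2\mathcal F(M)[\partial_iM,\partial_iM].
\]
We apply this twice. For $m^{1-\beta}$ with $\beta:=1/128$, the right side is $\beta(1-\beta)\int m^{-1-\beta}|\nabla m|^2$. For $F=m\,\vartheta(N)$ with $\vartheta(N):=(1-|N|^2)^{1/2}$, homogeneity gives
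\[
-D^2F[\partial_iM,\partial_iM]=-m\,D^2\vartheta(N)[\partial_iN,\partial_iN]\geq\frac{m|\partial_iN|^2}{\vartheta(N)}=\frac{m^2|\partial_iN|^2}{F}.
\]
Integrating in time and using \eqref{eq:mass},
\begin{equation}\label{eq:energy}
\int_\tau^1\!\!\int\Big\{\frac{|\nabla m|^2}{m^{1+\beta}}+\frac{m^2|\nabla N|^2}{F}\Big\}\,dx\,dt\lesssim1.
\end{equation}
Finally, the symmetry of third derivatives gives $\dv M=\nabla m$. Substituting $M=mN$ yields $(I-N)\nabla m=m\dv N$, so that
\begin{equation}\label{eq:flat}
|(I-N)\nabla m|\lesssim m|\nabla N|.
\end{equation}

\paragraph{Step 3: the noise at time $t$.} Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put $z_k:=Z(e^{ik\cdot})$ for $k\in\mathbb Z^d\setminus\{0\}$. Rosenthal's inequality gives $\|\G f\|_q\lesssim(P|f|^2)^{1/2}+n^{-1/2}\|f\|_\infty$. We combine it with the density bound, Parseval's identity and $n^{-1/2}\lesssim\tau^{d/4}$. For rapidly decaying coefficients $c_k$, this gives
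\begin{equation}\label{eq:ros}
\Big\|\sum_kc_kz_k\Big\|_q\lesssim\Big(\sum_ka_k^2\Big)^{1/2}+\tau^{d/4}\sum_ka_k,\qquad a_k:=|k|^{2-d/2}|c_k|.
\end{equation}

Define the real random fields
\[
\xi_t(x):=\sum_{k\neq0}e^{-t|k|^2}z_ke^{-ik\cdot x},\qquad g_t:=\nabla\Delta^{-1}\xi_t.
\]
Since $Z$ vanishes on constants, $Z(e^{t\Delta}f)=\int f\xi_t$. Differentiating $e^{2t\Delta}\phi$ in $t$ gives
\begin{equation}\label{eq:flow}
Z(e^{2\tau\Delta}\phi)=Z(e^{2\Delta}\phi)-2\int_\tau^1\!\!\int m\,\xi_t\,dx\,dt.
\end{equation}
As $d+\Delta\phi$ is a positive measure of mass $d$, the Fourier coefficients satisfy $|\hat\phi(k)|\leq d/|k|^2$. So the first term in \eqref{eq:flow} has expected supremum $\lesssim1$.

From now on $t\in[\tau,1]$. By \eqref{eq:ros}, $\|D^jg_t(x)\|_q\lesssim t^{-(1+j)/2}$ for $0\leq j\leq3$. Put
\[
\Theta_t(x):=\sup_{y\in\R^d}\frac1{1+|y|}\sum_{j=0}^2t^{(1+j)/2}\,|D^jg_t(x+t^{1/2}y)|.
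\]
For $q>d$, apply the embedding $W^{1,q}\subset L^\infty$ on each unit cube in $y$ and sum over the cubes. This gives $\|\Theta_t(x)\|_q\lesssim1$, uniformly in $x$ and $t$.

\paragraph{Step 4: averaging the noise in chosen directions.} In this step, $N$ is a free parameter in the set $\mathcal N$ of positive semidefinite matrices of trace one. For $1\leq R\lesssim t^{-1/2}$, put $A:=Rt^{1/2}(I-N)$. With $E_\Gamma$ denoting expectation over $\Gamma$ only, define
\[
\bar g_R(x,N):=E_\Gamma\,g_t(x+A\Gamma),\qquad w_R(x,N):=-Rt^{1/2}\int_0^1E_\Gamma\{\Gamma\,\xi_t(x+\lambda A\Gamma)\}\,d\lambda,
\]
and $J_R:=\bar g_R+(I-N)w_R$. The fundamental theorem of calculus gives
\[
\dv_x\{(I-N)w_R\}=\xi_t(x)-E_\Gamma\,\xi_t(x+A\Gamma),
\]
and therefore
\begin{equation}\label{eq:div}
\dv_xJ_R(x,N)=\xi_t(x)\quad\text{for every }N\in\mathcal N.
\end{equation}
Differentiating under the expectations and using the definition of $\Theta_t$,
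\begin{equation}\label{eq:crude}
|D_N\bar g_R|\lesssim R^2t^{-1/2}\Theta_t(x),\qquad|w_R|+|D_NJ_R|\lesssim R^3t^{-1/2}\Theta_t(x).
\end{equation}

We next show that averaging makes $\bar g_R$ small. Each $N\in\mathcal N$ has a unit eigenvector $e$ with eigenvalue at most $1/2$, so $|Ak|\geq Rt^{1/2}|e\cdot k|/2$. Summing first over a coordinate in which $|e_i|\geq d^{-1/2}$, we obtain
\[
\sum_{|k|\leq r}e^{-|Ak|^2/2}\lesssim\frac{r^{d-1}}{Rt^{1/2}},\qquad r\geq1.
\]
For each component of $\bar g_R(x,N)$, the weights in \eqref{eq:ros} satisfy $a_k\leq|k|^{1-d/2}e^{-t|k|^2}e^{-|Ak|^2/2}$. Summation over dyadic shells gives $\sum a_k^2\lesssim(Rt)^{-1}$ and $\sum a_k\lesssim R^{-1}t^{-1/2-d/4}$. Thus $\|\bar g_R(x,N)\|_q\lesssim(Rt)^{-1/2}$.

Now cover $\mathcal N$ by an $R^{-3}$-net with $\lesssim R^{3d^2}$ points, and use \eqref{eq:crude} between the points. For $q\geq12d^2$, and hence for every $q$,
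\begin{equation}\label{eq:gain}
\Big\|\sup_{N\in\mathcal N}|\bar g_R(x,N)|\Big\|_q\lesssim R^{-1/4}t^{-1/2}.
\end{equation}

Let $R_l:=2^{l/16}$ for the integers $l\geq0$ with $2^l\leq C_1t^{-2}$. These satisfy $R_l\lesssim t^{-1/2}$. Define
\[
\Xi_t(x):=\Theta_t(x)+t^{1/2}\sum_lR_l^{1/8}\sup_{N\in\mathcal N}|\bar g_{R_l}(x,N)|.
\]
This field does not depend on $\phi$. By \eqref{eq:gain}, $\|\Xi_t(x)\|_q\lesssim1$ for every $q$, uniformly in $x$ and $t$.

\paragraph{Step 5: integration by parts.} Write $m=1+\sum_l\chi_l(m)$, where $\chi_l(m):=\min\{(m-2^l)_+,2^l\}$. Only the levels $l$ just listed occur. We now let $N=N(x)$ be the normalized Hessian from Step 2. The Lipschitz vector field $\chi_l(m(x))J_{R_l}(x,N(x))$ is periodic, so its divergence integrates to zero. By \eqref{eq:div},
\[
\int\chi_l(m)\,\xi_t=-\int\chi_l'(m)\big\{\nabla m\cdot\bar g_{R_l}+(I-N)\nabla m\cdot w_{R_l}\big\}-\int\chi_l(m)\sum_iD_N(J_{R_l})_i[\partial_iN].
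\]
By \eqref{eq:flat} and \eqref{eq:crude}, the absolute value of this is at most a multiple of
\[
t^{-1/2}\int\Xi_t\Big[\chi_l'(m)R_l^{-1/8}|\nabla m|+\{m\chi_l'(m)+\chi_l(m)\}R_l^3|\nabla N|\Big].
\]
Here $\chi_l'$ is the indicator of $(2^l,2^{l+1})$, and $\chi_l(m)\leq2^lI(m>2^l)$. Summing over $l$ and using $\int\xi_t=0$,
\begin{equation}\label{eq:scale}
\Big|\int m\,\xi_t\Big|\lesssim t^{-1/2}\int\Xi_t\big\{m^{-\beta}|\nabla m|+m^{19/16}|\nabla N|\big\}.
\end{equation}

\paragraph{Step 6: integration over time.} Apply Cauchy--Schwarz in $(x,t)$ to \eqref{eq:scale} and use \eqref{eq:energy}:
\[
\Big(\int_\tau^1\Big|\int m\,\xi_t\Big|\,dt\Big)^2\lesssim\int_\tau^1\!\!\int\Xi_t^2\big(m^{1-\beta}+Fm^{3/8}\big)\,dx\,\frac{dt}t\lesssim\int_\tau^1\Big(\int\Xi_t^{256}\Big)^{1/128}\frac{dt}t.
\]
The last step is H\"older's inequality: by \eqref{eq:mass}, $m^{1-\beta}$ is bounded in $L^{128/127}$ and $Fm^{3/8}$ is bounded in $L^{8/7}$. The right side does not involve $\phi$, and its expectation is $\lesssim\log(1/\tau)$. With \eqref{eq:flow}, this proves \eqref{eq:goal}.

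\paragraph{Step 7: removing the smoothing when $d=4$.} We may assume $n\geq8$. Take $h:=(2n)^{-1/4}\leq1/2$. For each $p$, the map $r\mapsto E\,\Phi(p+r\Gamma)$ is convex and even. Hence
\[
0\leq\Phi^h-\Phi\leq\Phi^{2h}-\Phi^h,
\]
and it follows that
\[
|Z(\Phi^h-\Phi)|\leq|Z(\Phi^{2h}-\Phi^h)|+n^{1/2}E\{(\Phi^{2h}-\Phi^h)(U)\}.
\]
The first term is controlled by \eqref{eq:goal}. By Lemma~\ref{lem:convex}(b), the second is at most $n^{1/2}E\,D_\Phi(U,2h\Gamma)\lesssim n^{1/2}h^2\leq1$. This proves part (ii).\qed

\section{Additional technical details}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:lecam}}

Let $p_y$ denote the probability of class $y$ at $p\in\cS$. A randomized rule $f(a\mid x)$ with values in a finite set $A_0\subset\mathcal A$ produces the joint law
\[
Q(a,y)=\int\bar f(a\mid p)\,p_y\,\nu_P(dp),\qquad\bar f(a\mid p):=E_P\{f(a\mid X)\mid\mu_P(X)=p\}.
\]
Every kernel $\bar f$ arises in this way. So the set of attainable joint laws is a convex set $\mathcal Q(\nu_P)$ determined by $\nu_P$. This proves the first claim, and the same argument applies to $X_{-s}$.

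For $Q\in\mathcal Q(\nu)$, the finite-dimensional minimax theorem gives
\[
\inf_{Q'\in\mathcal Q(\nu')}\mathrm{TV}(Q,Q')=\max_{u\in[0,1]^{A_0\times\mathcal Y}}\ \inf_{Q'\in\mathcal Q(\nu')}\int u\,d(Q-Q')\leq\max_u\int\Phi_u\,d(\nu-\nu').
\]
Since $G$ is $1$-Lipschitz, $G(Q)\leq v(V,\nu')+\sup_{\cC}|\int\Phi\,d(\nu-\nu')|$. Take the supremum over $Q$ and $A_0$, and then exchange $\nu$ and $\nu'$.\qed

\subsection{Integral bounds for convex functions}

\begin{lem}\label{lem:convex}
For $\Phi,\Psi\in\cC$ and $z\in\R^d$:
\begin{enumerate}
\item[(a)] $\int_{B_2}|\nabla\Phi(p+z)-\nabla\Phi(p)|\,dp\lesssim|z|$;
\item[(b)] $\int_{B_2}D_\Phi(p,z)\,dp\lesssim|z|^2$;
\item[(c)] $\int_{B_3}|\nabla\Phi-\nabla\Psi|^2\lesssim\sup_{B_4}|\Phi-\Psi|$.
\end{enumerate}
\end{lem}

\begin{proof}
By mollification, assume that the functions are smooth. Convexity and the divergence theorem give $\int_{B_4}|D^2\Phi|\leq\int_{B_4}\Delta\Phi\lesssim1$. This proves (a) for $|z|\leq1$, and the Lipschitz bound proves it for $|z|>1$. Part (b) follows from (a) and
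\[
D_\Phi(p,z)=\int_0^1\{\nabla\Phi(p+\lambda z)-\nabla\Phi(p)\}\cdot z\,d\lambda.
\]
For (c), put $f:=\Phi-\Psi$ and take a smooth cutoff $\chi\geq0$ that equals one on $B_3$ and is supported in $B_4$. Then $\int\chi|\nabla f|^2=-\int f(\chi\Delta f+\nabla\chi\cdot\nabla f)\lesssim\sup_{B_4}|f|$.
\end{proof}

\subsection{A lower bound on the dual norm}

The comparison of second and fourth moments below follows an idea used in lower bounds for matching \cite{AST,BL}.

\begin{lem}\label{lem:dual}
If $b\neq0$ is smooth, $\mathbb Z^d$-periodic and has mean zero, then
\[
\|b\|_*:=\sup_{\phi\in\mathcal H}\Big|\int b\,\Delta\phi\Big|\gtrsim\frac{\|b\|_2^3}{\|b\|_4^2}.
\]
\end{lem}

\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a matrix-valued measure $\Sigma$ of total variation $\|b\|_*$ such that $\int b\,\Delta\phi=\sum_{i,j}\int\partial_i\partial_j\phi\,d\Sigma_{ij}$ for all smooth periodic $\phi$. Thus $b=\sum_{i,j}\mathcal R_{ij}\Sigma_{ij}$, where $\mathcal R_{ij}$ has Fourier multiplier $k_ik_j/|k|^2$ for $k\neq0$ and vanishes on constants.

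These operators are periodic Calder\'on--Zygmund singular integrals \cite{CZ}. They satisfy the classical weak-type inequality $\mathrm{vol}\{|\mathcal R_{ij}f|>\lambda\}\lesssim\|f\|_1/\lambda$. Applying it to mollifications of $\Sigma$ and passing to the limit gives $\mathrm{vol}\{|b|>\lambda\}\lesssim\|b\|_*/\lambda$. Splitting $\int b^2$ at the level $\lambda$,
\[
\|b\|_2^2\leq C\lambda\|b\|_*+\lambda^{-2}\|b\|_4^4.
\]
The choice $\lambda^2=2\|b\|_4^4/\|b\|_2^2$ gives the result.
\end{proof}

\end{document}
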